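\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb,dsfont}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{exam}[thm]{Example}

\newcommand{\ind}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bZ}{\boldsymbol{Z}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}

\title{On a sharp Bessel inequality for linkages\\ and the dependence measure $\zeta^1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
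The copula-based dependence measure $\zeta^1(\bX,Y)$ of Griessenberger, Junker and Trutschnig is constructed via linkages, i.e., copulas under which the predictors $X_1,\ldots,X_d$ are independent. We ask how strongly $Y$ can depend on each of several independent predictors at the same time. Although $\zeta^1$ is an $L^1$-distance, the answer has the form of Bessel's inequality: in every dimension
\[
\zeta^1(X_1,Y)^2+\cdots+\zeta^1(X_d,Y)^2\le 1,
\]
with equality if and only if $Y$ is a function of a single predictor. The equality case is stable and the exponent $2$ is optimal. Orthogonality does not explain the inequality, since for pairwise independent predictors we show that the best constant is $9\pi^2/64\approx1.39$. We also derive a sharp trade-off between $\zeta^1$ and the Azadkia--Chatterjee coefficient, bound the sum of squares in terms of $\zeta^1(\bX,Y)$, and determine exactly how large $\zeta^1(\bX,Y)$ can be if each of the independent predictors attains this value on its own.
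\end{abstract}

\section{Introduction}

Let $Y$ be a response and $\bX=(X_1,\ldots,X_d)$ a vector of predictors, with continuous joint distribution function. Extending the bivariate construction in \cite{trutschnig}, Griessenberger, Junker and Trutschnig \cite{gjt} introduced a measure $\zeta^1(\bX,Y)\in[0,1]$ which vanishes exactly under independence, equals $1$ exactly if $Y$ is a function of $\bX$, and does not decrease when predictors are added (information gain). They first replace the copula of $(\bX,Y)$ by its linkage \cite{li}, under which the predictors are independent, and then take an $L^1$-distance to the product copula. By \cite[Theorem 5.8]{gjt} there are linkages for which all pairwise values $\zeta^1(X_i,Y)$ vanish while the joint value $\zeta^1(\bX,Y)$ is close to $1$. Having marginal feature screening in mind, it is natural to look in the opposite direction:
\begin{enumerate}
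\item[(Q1)] How large can the pairwise values of a linkage be simultaneously?
\item[(Q2)] Does the answer change if the predictors are only pairwise independent?
\item[(Q3)] How much joint dependence do large pairwise values force?
\end{enumerate}

For quadratic and entropic measures such questions are well understood. The $L^2$-counterpart of $\zeta^1$ is the coefficient $T$ studied in \cite{azadkia,chatterjee,dette}. For independent predictors the Hoeffding decomposition yields $\sum_iT(Y,X_i)\le T(Y,\bX)\le1$, see \cite{gamboa}. Analogous bounds for correlations and mutual information are the `piranha theorems' of \cite{tosh}, and independent signals about a discrete state are analyzed in \cite{he}. Since $(\zeta^1)^2\le\frac32T$, the quadratic theory gives $\sum_i\zeta^1(X_i,Y)^2\le\frac32$, and applying it to each event $\{Y\le y\}$ separately improves the constant to $9\pi^2/64$. For a single event determined by independent random signs, (Q1) becomes the problem of bounding the level-1 Fourier weight of a Boolean function, see \cite{chang,fkn,kkmo,talagrand} and, for recent progress, \cite{yu1,yu2}. To the best of our knowledge, the three questions have not been considered for $\zeta^1$.

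Our main result (Theorem \ref{thm:main}) is that independent predictors fulfill
\begin{equation}\label{eq:bessel}
\sum_{i=1}^d\zeta^1(X_i,Y)^2\le1,
\end{equation}
and that the sum can only be close to $1$ if one of the summands is. Concerning (Q2), we prove that $9\pi^2/64$ is the optimal constant under pairwise independence (Theorem \ref{thm:pairwise}), so no argument based on orthogonality alone can lead to \eqref{eq:bessel}. Theorems \ref{thm:log} and \ref{thm:redundant} address (Q3).

The measure $\zeta^1$ is an integral over the levels $y$ of the response, but \eqref{eq:bessel} is not the integral of a corresponding inequality for each level. That inequality fails by an unbounded factor (Example \ref{ex:level}). Instead we combine two other estimates. The first is a trade-off between $\zeta^1$ and $T$, which settles the case of one dominant predictor. The second is a comparison with the normal distribution, which becomes strong enough once the predictors are treated in pairs. Separating a dominant coordinate from a Gaussian regime is a familiar strategy for Boolean functions \cite{fkn,kkmo}, and Gaussian stop-loss comparisons are used in that setting in \cite{yu1}.

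The paper proceeds as follows. Section 2 fixes notation. Section 3 shows that monotonicity is the only restriction on the dependence values of a general copula, and the only homogeneous one for linkages. In Section 4 we prove \eqref{eq:bessel}. Sections 5 and 6 treat (Q2) and (Q3), and Section 7 lists two open problems. An elementary estimate for the normal distribution is proved in Appendix \ref{app}.

\section{Notation and preliminaries}

As in \cite{gjt} we write $\I=[0,1]$ and $\rho=d+1$. The family of $\rho$-dimensional copulas is denoted by $\mathcal C^\rho$, the product copula by $\Pi_\rho$, and the family of linkages (copulas whose first $d$ coordinates are independent) by $\mathcal C^\rho_{\Pi_d}$. For $J\subseteq\{1,\ldots,d\}$ we set $\bX_J=(X_i)_{i\in J}$.

Since $\zeta^1$ only depends on the copula, \emph{we always assume that $Y$ is uniform on $\I$}, and put $E_y=\{Y\le y\}$. For a random vector $Z$ and an event $E$ define
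\[
\phi(Z,E):=\E\,\big|\Pb(E\mid Z)-\Pb(E)\big|.
\]
By \cite[Lemma 5.1 and Remark 5.2]{gjt},
\begin{equation}\label{eq:def}
\zeta^1(Z,Y)=3\int_0^1\phi(Z,E_y)\,dy,\qquad T(Y,Z)=6\int_0^1\Var\big(\Pb(E_y\mid Z)\big)\,dy .
\end{equation}
Here $\Pb(E_y\mid Z=z)=K(z,[0,y])$ for a Markov kernel $K$, so it is jointly measurable in $(z,y)$.

In examples we apply \eqref{eq:def} to discrete predictors as well. This is harmless. If $X_i$ has distribution function $F_i$ and $R_1,\ldots,R_d$ are uniform and independent of each other and of $(\bX,Y)$, then the distributional transform $U_i=F_i(X_i-)+R_i(F_i(X_i)-F_i(X_i-))$ is uniform, and $X_i=F_i^-(U_i)$ a.s., with $F_i^-$ the quantile function \cite{rueschendorf}. Passing from $X_i$ to $U_i$ preserves all values $\zeta^1(\bX_J,Y)$ as well as mutual or pairwise independence.

One family of examples will be used twice. If $|h|\le1$ and $\E h(\bX)=0$, then
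\begin{equation}\label{eq:pert}
K(\bx,[0,y]):=y+h(\bx)\min\{y,1-y\}
\end{equation}
is the Markov kernel of a uniform response $Y$ with $\zeta^1(\bX_J,Y)=\frac34\E\,|\E(h(\bX)\mid\bX_J)|$.

\begin{lem}\label{lem:basic}
Let $E$ be an event with $\Pb(E)=y$.
\begin{enumerate}
\item For every measurable $s$ with $|s|\le1$ we have $\Cov(\ind_E,s(Z))\le\phi(Z,E)$, with equality for $s(Z)=\sgn(\Pb(E\mid Z)-y)$.
\item $\phi(Z,E)\le2y(1-y)$ and $\phi(Z,E)^2\le\Var(\Pb(E\mid Z))$.
\item If $Z_1,\ldots,Z_d$ are pairwise independent, then
\[
\sum_{i=1}^d\Var(\Pb(E\mid Z_i))\le\Var(\Pb(E\mid Z_1,\ldots,Z_d))\le y(1-y).
\]
\end{enumerate}
\end{lem}
\begin{proof}
The first assertion follows by conditioning on $Z$, the second from Jensen's inequality. For the third, set $h_i=\Pb(E\mid Z_i)-y$ and $h=\Pb(E\mid Z_1,\ldots,Z_d)-y$. The $h_i$ are orthogonal and $\E(hh_i)=\E h_i^2$, so $0\le\E(h-\sum_ih_i)^2=\E h^2-\sum_i\E h_i^2$. Moreover $\E h^2\le\Var(\ind_E)$.
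\end{proof}

Finally, $G$ denotes a standard normal variable, $\Phi$ its distribution function, and
\[
\gamma(y):=\Phi'(\Phi^{-1}(y))=\E\big(G\,\ind_{\{G>\Phi^{-1}(1-y)\}}\big),\qquad\gamma(0)=\gamma(1)=0 .
\]
Substituting $y=\Phi(x)$ gives $\int_0^1\gamma(y)\,dy=1/(2\sqrt\pi)$. For $\sigma\ge0$, $t\in\mathbb R$ and $y\in\I$ the second expression for $\gamma$ shows
\begin{equation}\label{eq:stoploss}
\sigma\gamma(y)-ty\le\E(\sigma G-t)_+,
\end{equation}
with equality if $y\in(0,1)$ and $t=\sigma\Phi^{-1}(1-y)$.

\section{Dependence profiles of copulas and linkages}

We call $J\mapsto\zeta^1(\bX_J,Y)$ the dependence profile of $(\bX,Y)$, with value $0$ at $J=\emptyset$. By the information gain inequality it is non-decreasing in $J$. The following proposition clarifies what kind of further restrictions can be expected. Its proof uses secret sharing for general access structures \cite{ito}. For mutual information this idea appears in \cite{rauh}.

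\begin{prop}\label{prop:profile}
For every $d$ there is a constant $c_d>0$ with the following property. If $\nu$ is a non-decreasing $\I$-valued function on the subsets of $\{1,\ldots,d\}$ with $\nu(\emptyset)=0$, then $\nu$ is the profile of a copula and $c_d\,\nu$ is the profile of a linkage.
\end{prop}
\begin{proof}
Let $S$ be uniform on one of the groups $\mathbb R/\mathbb Z$ and $\mathbb Z/2\mathbb Z$, let $W$ be uniform on $\I$ and independent of $S$, and set $\Gamma=\{J:\nu(J)>W\}$. Then $\Pb(J\in\Gamma)=\nu(J)$. Given $(S,\Gamma)$, and independently for each $J\in\Gamma$, choose $|J|$ group elements uniformly subject to having sum $S$, and assign one of them to each $i\in J$. Let $Z_i$ consist of $\Gamma$ and all elements assigned to $i$. If $J\in\Gamma$, then $\bZ_J$ determines $S$. If $J\notin\Gamma$, then $J$ contains no member of $\Gamma$. Hence $\bZ_J$ misses a summand of each decomposition and is independent of $S$ given $\Gamma$.

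For $\mathbb R/\mathbb Z=[0,1)$ put $Y=S$. Then $\Pb(E_y\mid\bZ_J)$ equals $\ind_{E_y}$ if $J\in\Gamma$ and $y$ otherwise, so $\zeta^1(\bZ_J,Y)=\nu(J)$. Appending an independent uniform variable to each $Z_i$ and applying a Borel injection into $\mathbb R$ yields continuous predictors with the same profile.

For $\mathbb Z/2\mathbb Z$ the $Z_i$ take values in a finite set $\mathcal Z$ depending only on $d$. Let $\mu_0,\mu_1$ be the conditional laws of $\bZ$ given $S=0$ and $S=1$. Their $J$-marginals have $\ell^1$-distance $2\nu(J)$. Let $\bX$ be uniform on $\mathcal Z^d$ and use \eqref{eq:pert} with $h(\bx)=\mu_1(\{\bx\})-\mu_0(\{\bx\})$. The predictors are independent and $\zeta^1(\bX_J,Y)=\frac32|\mathcal Z|^{-d}\nu(J)$.
\end{proof}

In particular, the superadditivity of $T$ has no counterpart for $\zeta^1$. Every homogeneous inequality that holds for the profiles of all linkages already follows from monotonicity.

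\section{A Bessel inequality for $\zeta^1$}

Considering $3\int_0^12y(1-y)\,dy=1$, inequality \eqref{eq:bessel} would follow from Minkowski's inequality if $\sum_i\phi(X_i,E)^2\le(2y(1-y))^2$ held for all events $E$ of probability $y$. This is far from true.

\begin{exam}\label{ex:level}
For $\bX\sim\Pi_d$ and $E=\{\max_iX_i\le\frac12\}$ we have $y=2^{-d}$ and $\phi(X_i,E)=y$. Hence $\sum_i\phi(X_i,E)^2\ge\frac d4\,(2y(1-y))^2$.
\end{exam}

Our starting point is an inequality for two predictors which mixes the $L^1$- and the $L^2$-norm. It belongs to the circle of ideas around the marginals of plane sets and of bounded densities, see \cite{gutmann,lorentz} and \cite[Theorem 2]{he}. We give a direct proof.

\begin{lem}\label{lem:two}
If $Z,Z'$ are independent and $\Pb(E)=y$, then
\[
\phi(Z,E)+2\Var(\Pb(E\mid Z'))\le2y(1-y).
\]
\end{lem}
\begin{proof}
Let $k(z,z')\in\I$ be a version of $\Pb(E\mid Z=z,Z'=z')$. By independence, $g(z)=\E k(z,Z')$ and $f(z')=\E k(Z,z')$ are versions of $\Pb(E\mid Z=z)$ and $\Pb(E\mid Z'=z')$. Let $\tilde Z$ be a copy of $Z$ independent of $(Z,Z')$. Since $\E\big(k(z,Z')k(\tilde z,Z')\big)\le\min\{g(z),g(\tilde z)\}$ for all $z,\tilde z$, we get
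\begin{align*}
\E f(Z')^2&=\E\big(k(Z,Z')k(\tilde Z,Z')\big)\le\E\min\{g(Z),g(\tilde Z)\}\\
&=y-\tfrac12\E|g(Z)-g(\tilde Z)|\le y-\tfrac12\E|g(Z)-y|,
\end{align*}
the last step by Jensen's inequality. Subtracting $y^2$ completes the proof.
\end{proof}

\begin{thm}\label{thm:tradeoff}
For independent random vectors $Z,Z'$ we have
\[
\zeta^1(Z,Y)+T(Y,Z')\le1 .
\]
For every value of $\zeta^1(Z,Y)$ in $\I$, equality is attained by a linkage in $\mathcal C^3_{\Pi_2}$.
\end{thm}
\begin{proof}
The inequality follows by applying Lemma \ref{lem:two} to $E_y$ and integrating. For $(X_1,X_2)\sim\Pi_2$ and $t\in\I$ set $Y=tX_2$ if $X_1\le t$, and $Y=X_1$ otherwise. Then $Y$ is uniform. For $y\ge t$ we have $E_y=\{X_1\le y\}$. For $y<t$ we have $E_y=\{X_1\le t,\,X_2\le y/t\}$, so $\phi(X_1,E_y)=2y(1-t)$ and $\Var(\Pb(E_y\mid X_2))=y(t-y)$. Hence $\zeta^1(X_1,Y)=1-t^3$ and $T(Y,X_2)=t^3$.
\end{proof}

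Theorem \ref{thm:tradeoff} will yield \eqref{eq:bessel} whenever some pairwise value is at least $\frac12$. The remaining case rests on the following estimates, whose proof can be found in Appendix \ref{app}.

\begin{lem}\label{lem:normal}
For $y\in(0,1)$ set $v=2y(1-y)$, $c=\sqrt{\pi/2}\,\gamma(y)$ and $m=0.65\,c$. Then
\begin{enumerate}
\item $v\le c$,
\item $v\le m+2m^2$,
\item $v\le2m-\frac18$ whenever $m\ge\frac14$.
\end{enumerate}
\end{lem}

The first assertion allows us to compare a single predictor with a normal variable of variance $\pi/2$. Doing so for every predictor would only give the constant $9/8$ in \eqref{eq:bessel}. The next lemma shows that for the weaker member of a pair, $69\%$ of that variance suffices.

\begin{lem}\label{lem:pair}
If $Z,Z'$ are independent, $\Pb(E)=y$ and $a\ge b\ge0$, then
\[
a\,\phi(Z,E)+b\,\phi(Z',E)\le\gamma(y)\sqrt{\tfrac\pi2\,(a^2+0.69\,b^2)} .
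\]
\end{lem}
\begin{proof}
We may assume $y\in(0,1)$ and $a=1$. Let $v,c,m$ be as in Lemma \ref{lem:normal}, and let $u$ be the larger and $w$ the smaller of the numbers $\phi(Z,E)$, $\phi(Z',E)$. It suffices to show
\[
u+bw\le c\sqrt{1+0.69\,b^2}\qquad\text{for }b\in\I .
\]
Lemma \ref{lem:two} (with $Z,Z'$ in the appropriate order) and Lemma \ref{lem:basic}(2) give $u+2w^2\le v$. Thus $w+2w^2\le v\le m+2m^2$, and therefore
\begin{equation}\label{eq:uw}
w\le m,\qquad u+bw\le v+bw-2w^2 .
\end{equation}
Moreover, $1+0.69\,b^2-0.65^2(1+b)^2=(1-b)(0.5775-0.2675\,b)$, so
\begin{equation}\label{eq:corner}
(1+b)\,m\le c\sqrt{1+0.69\,b^2}\qquad\text{for }b\in\I .
\end{equation}

Suppose first that $4m\le b\le1$. Then $w\mapsto bw-2w^2$ is increasing on $[0,m]$. Hence \eqref{eq:uw} and Lemma \ref{lem:normal}(2) yield $u+bw\le v+bm-2m^2\le(1+b)m$, and \eqref{eq:corner} applies.

Now suppose that $b\le b_0:=\min\{4m,1\}$. By \eqref{eq:uw} we have $u+bw\le v+b^2/8$. The difference
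\[
c\sqrt{1+0.69\,b^2}-v-b^2/8
\]
is a concave function of $b^2$, so it is enough to check that it is non-negative for $b=0$ and $b=b_0$. For $b=0$ this is Lemma \ref{lem:normal}(1). If $m\le\frac14$, then $v+b_0^2/8=v+2m^2\le m+4m^2=(1+b_0)m$, and \eqref{eq:corner} applies. If $m>\frac14$, then $b_0=1$, and Lemma \ref{lem:normal}(3) gives $v+\frac18\le2m=c\sqrt{1.69}$.
\end{proof}

Being a comparison with the normal distribution, this bound extends to any number of predictors.

\begin{lem}\label{lem:gauss}
If $Z_1,\ldots,Z_d$ are independent, $\Pb(E)=y\in(0,1)$ and $a_1\ge\cdots\ge a_d\ge0$, then
\[
\sum_{i=1}^da_i\,\phi(Z_i,E)\le\gamma(y)\,\sqrt{\frac\pi2\Big(0.845\sum_{i=1}^da_i^2+0.155\,a_1^2\Big)} .
\]
\end{lem}
\begin{proof}
Adding a constant predictor with weight $0$ if necessary, we may assume $d=2l$. Set
\[
s_i=\sgn(\Pb(E\mid Z_i)-y),\qquad W_k=\sum_{i\in\{2k-1,2k\}}a_i(s_i-\E s_i),\qquad\sigma_k=\sqrt{\tfrac\pi2\,(a_{2k-1}^2+0.69\,a_{2k}^2)} .
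\]
Fix $k$ and $t\in\mathbb R$ and consider the event $B=\{W_k>t\}$. Applying Lemma \ref{lem:basic}(1) and Lemma \ref{lem:pair} to $B$, and then \eqref{eq:stoploss}, we obtain
\[
\E(W_k-t)_+=\E(W_k\ind_B)-t\,\Pb(B)\le\sigma_k\gamma(\Pb(B))-t\,\Pb(B)\le\E(\sigma_kG-t)_+ .
\]
This holds for all $t$, and $W_1,\ldots,W_l$ are independent. Conditioning on the other summands, we may therefore replace the $W_k$ one at a time by independent centered normal variables with variances $\sigma_k^2$. With $W=\sum_kW_k$ and $\sigma^2=\sum_k\sigma_k^2$ this gives $\E(W-t)_+\le\E(\sigma G-t)_+$ for all $t$. Choosing $t=\sigma\Phi^{-1}(1-y)$ and using the equality cases in Lemma \ref{lem:basic}(1) and \eqref{eq:stoploss},
\[
\sum_{i=1}^da_i\,\phi(Z_i,E)=\E(W\ind_E)\le ty+\E(W-t)_+\le\sigma\gamma(y).
\]
Finally,
\[
\frac2\pi\,\sigma^2=0.845\sum_{i=1}^da_i^2+0.155\,\big(a_1^2-a_2^2+a_3^2-\cdots-a_d^2\big),
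\]
and the alternating sum is at most $a_1^2$ because the $a_i$ are non-increasing.
\end{proof}

We now have all ingredients for the answer to (Q1).

\begin{thm}\label{thm:main}
Suppose that $(X_1,\ldots,X_d,Y)$ has a continuous distribution function and that $X_1,\ldots,X_d$ are independent random variables or independent random vectors. Set $Q=\sum_{i=1}^d\zeta^1(X_i,Y)^2$. Then:
\begin{enumerate}
\item $Q\le1$ (Bessel inequality).
\item If $Q\ge1-\delta$ with $0\le\delta\le0.003$, then $\max_i\zeta^1(X_i,Y)\ge1-2.1\,\delta$ (stability).
\item $Q=1$ if and only if $Y$ is a.s.\ a function of a single $X_i$ (equality).
\end{enumerate}
\end{thm}
\begin{proof}
Write $z_i=\zeta^1(X_i,Y)$ and recall that $z_i=1$ if and only if $Y$ is a function of $X_i$ \cite[Theorem 5.6]{gjt}. We may assume $d\ge2$ and $z_1\ge\cdots\ge z_d$. The Cauchy--Schwarz inequality, Lemma \ref{lem:basic} and Theorem \ref{thm:tradeoff} yield
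\[
\sum_{i=2}^dz_i^2\le9\int_0^1\sum_{i=2}^d\Var(\Pb(E_y\mid X_i))\,dy\le\frac32\,T\big(Y,(X_2,\ldots,X_d)\big)\le\frac32(1-z_1),
\]
that is,
\begin{equation}\label{eq:first}
Q\le1-(1-z_1)\big(z_1-\tfrac12\big).
\end{equation}
On the other hand, $Q=3\int_0^1\sum_iz_i\,\phi(X_i,E_y)\,dy$. Applying Lemma \ref{lem:gauss} with $a_i=z_i$ and using $\big(3\int_0^1\gamma\big)^2\cdot\frac\pi2=\frac98$, we get
\begin{equation}\label{eq:second}
Q^2\le\tfrac98\,\big(0.845\,Q+0.155\,z_1^2\big)\le0.951\,Q+0.175\,z_1^2 .
\end{equation}

For the first two assertions only the case $Q\ge0.997$ matters. In this case \eqref{eq:second} implies
\[
z_1^2\ge\frac{Q\,(Q-0.951)}{0.175}\ge\frac{0.997\cdot0.046}{0.175}>0.262,
\]
so $z_1>0.51$, and \eqref{eq:first} gives $Q\le1$. If $Q\ge1-\delta$ with $\delta\le0.003$, then \eqref{eq:first} also shows $(1-z_1)(z_1-\frac12)\le\delta$. On $[0.51,0.99]$ the left-hand side is at least $0.0049$. Hence $z_1>0.99$ and $1-z_1\le\delta/0.49\le2.1\,\delta$.

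Taking $\delta=0$ shows that $Q=1$ implies $z_1=1$. Conversely, $z_1=1$ implies $Q\ge1$ and thus $Q=1$.
\end{proof}

In terms of copulas, Theorem \ref{thm:main} is a compatibility condition. It applies in particular to the linkage $L(A)$ of an arbitrary copula $A\in\mathcal C^\rho$.

\begin{cor}
If bivariate copulas $C_1,\ldots,C_d$ are the marginals $C^{1\rho},\ldots,C^{d\rho}$ of some $C\in\mathcal C^\rho_{\Pi_d}$, then $\sum_i\zeta^1(C_i)^2\le1$. In particular, the $k$-th largest of the values $\zeta^1(C_i)$ is at most $1/\sqrt k$.
\end{cor}

The next result is an analogue of the $2/\pi$ theorem for Boolean functions \cite{kkmo}. It implies that $\sum_i\zeta^1(X_i,Y)^p$ has no dimension-free bound for any $0<p<2$.

\begin{prop}\label{prop:diffuse}
With suprema taken over all $(\bX,Y)\sim C\in\mathcal C^\rho_{\Pi_d}$,
\[
\lim_{d\to\infty}\sqrt d\,\sup_C\min_i\zeta^1(X_i,Y)=\lim_{d\to\infty}\frac1{\sqrt d}\,\sup_C\sum_{i=1}^d\zeta^1(X_i,Y)=\frac3{2\sqrt\pi}\approx0.846 .
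\]
\end{prop}
\begin{proof}
It suffices to bound the second expression from above and the first from below. Choose any linkage for each $d$, fix $y\in(0,1)$, and put $t=\Phi^{-1}(1-y)$. With $s_i=\sgn(\Pb(E_y\mid X_i)-y)$ and $W_d=d^{-1/2}\sum_i(s_i-\E s_i)$ we have
\[
d^{-1/2}\sum_i\phi(X_i,E_y)=\E(W_d\ind_{E_y})\le ty+\E(W_d-t)_+ .
\]
Every subsequence has a further one along which $\Var W_d\to\sigma^2\le1$. Along it, Lindeberg's theorem (not needed if $\sigma=0$) and uniform integrability give $\E(W_d-t)_+\to\E(\sigma G-t)_+\le\E(G-t)_+$. So the left-hand side has upper limit at most $\gamma(y)$. It is bounded by $\frac12$ according to Lemma \ref{lem:basic}, and the reverse Fatou lemma yields the upper bound.

For the lower bound let the $X_i$ be independent symmetric signs, let $F_d$ be the distribution function of $S_d=d^{-1/2}\sum_iX_i$, and let $Y$ be the distributional transform of $S_d$. By symmetry $\phi(X_i,E_y)$ does not depend on $i$, so
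\[
\sqrt d\,\phi(X_i,E_y)\ge-\E(S_d\ind_{E_y})=-\int_0^yF_d^-(u)\,du\longrightarrow\gamma(y).
\]
The convergence holds because $F_d^-\to\Phi^{-1}$ pointwise and $\|F_d^-\|_2=1$. Fatou's lemma completes the proof.
\end{proof}

\section{Pairwise independent predictors}

By Lemma \ref{lem:basic}(3), the inequality $\sum_iT(Y,X_i)\le1$ only requires pairwise independence. To see that \eqref{eq:bessel} is of a different nature, we first construct orthonormal functions whose primitives all have approximately the shape $\sqrt{y(1-y)}$ in absolute value. The construction uses the fact that a Markov chain of signs can have the same correlations as the indicators $\ind_{E_y}$.

\begin{lem}\label{lem:ons}
For every $\varepsilon>0$ there are finitely many step functions $h_1,\ldots,h_l$ on $\I$, orthonormal in $L^2(\I)$ and with integral $0$, whose primitives $H_k(y)=\int_0^yh_k(u)\,du$ fulfill
\[
\sum_{k=1}^l\Big(\int_0^1|H_k(y)|\,dy\Big)^2>\frac{\pi^2}{64}-\varepsilon .
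\]
\end{lem}
\begin{proof}
Fix $N\ge2$, and for $1\le j<N$ set
\[
y_j=\frac jN,\qquad\sigma_j=\sqrt{y_j(1-y_j)},\qquad\tau_j=\sqrt{\frac{y_j}{1-y_j}},\qquad e_j=\frac{\ind_{[0,y_j]}-y_j}{\sigma_j}.
\]
Then $\langle e_i,e_j\rangle=\tau_i/\tau_j$ for $i\le j$. Let $\eta_1,\ldots,\eta_{N-1}$ be independent random signs with $\E\eta_1=0$ and $\E\eta_j=\tau_{j-1}/\tau_j$ for $j\ge2$. Let $p$ be the probability mass function of $(\eta_1\cdots\eta_j)_{j<N}$ on $\Sigma=\{-1,1\}^{N-1}$. The vectors $v_j=(\sqrt{p(\omega)}\,\omega_j)_{\omega\in\Sigma}\in\mathbb R^\Sigma$ fulfill $\langle v_i,v_j\rangle=\E(\eta_{i+1}\cdots\eta_j)=\tau_i/\tau_j$ for $i\le j$.

The two Gram matrices coincide. Hence $v_j\mapsto e_j$ extends to a linear isometry from $\mathbb R^\Sigma$ onto any $|\Sigma|$-dimensional space of centered step functions containing the $e_j$. Let $(h_\omega)_{\omega\in\Sigma}$ be the image of the standard basis. Then
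\[
H_\omega(y_j)=\sigma_j\langle h_\omega,e_j\rangle=\sigma_j\sqrt{p(\omega)}\,\omega_j ,
\]
so $f:=\sum_\omega\sqrt{p(\omega)}\,|H_\omega|$ fulfills $f(y_j)=\sigma_j$. By the Cauchy--Schwarz inequality and the classical Bessel inequality,
\[
|f(y)-f(y_j)|^2\le\sum_\omega\big(H_\omega(y)-H_\omega(y_j)\big)^2\le|y-y_j| .
\]
Using Cauchy--Schwarz once more,
\[
\Big(\sum_\omega\Big(\int_0^1|H_\omega(y)|\,dy\Big)^2\Big)^{1/2}\ge\int_0^1f(y)\,dy\ge\frac1N\sum_{j=1}^{N-1}\sigma_j-\frac1{\sqrt N}.
\]
As $N\to\infty$ the right-hand side tends to $\int_0^1\sqrt{y(1-y)}\,dy=\pi/8$.
\end{proof}

\begin{thm}\label{thm:pairwise}
If $X_1,\ldots,X_d$ are pairwise independent, then
\[
\sum_{i=1}^d\zeta^1(X_i,Y)^2<\frac{9\pi^2}{64},
\]
and no smaller constant is valid for all $d$.
\end{thm}
\begin{proof}
By Minkowski's inequality and Lemma \ref{lem:basic},
\[
\Big(\sum_i\zeta^1(X_i,Y)^2\Big)^{1/2}\le3\int_0^1\min\Big\{\sqrt{y(1-y)},\,2\sqrt d\,y(1-y)\Big\}\,dy<\frac{3\pi}8 .
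\]

To prove optimality, take $h_1,\ldots,h_l$ from Lemma \ref{lem:ons}, a uniform variable $Y$, and an even integer $n$ so large that $\sqrt n\max_k\|h_k\|_\infty+4\le n$. Given $Y$, and independently for each $k$, round $\sqrt{n-1}\,h_k(Y)$ at random to one of the two neighboring even integers, preserving the conditional mean. The conditional variance is at most $1$, so the result has second moment in $[n-1,n]$. Adding independent symmetric $\{-2,0,2\}$-valued variables with suitable variances, we obtain even integers $M_1,\ldots,M_l\in[-n,n]$ which are conditionally independent given $Y$ and fulfill
\[
\E(M_k\mid Y)=\sqrt{n-1}\,h_k(Y),\qquad\E M_k^2=n .
\]
In particular $\E M_k=0$, and $\E(M_kM_{k'})=(n-1)\langle h_k,h_{k'}\rangle=0$ for $k\ne k'$.

Given $(Y,M_1,\ldots,M_l)$, and independently for each $k$, choose $(X_{k1},\ldots,X_{kn})$ uniformly among the vectors in $\{-1,1\}^n$ with sum $M_k$. Then $\E X_{ki}=\E M_k/n=0$, and
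\[
\E(X_{ki}X_{kj})=\frac{\E M_k^2-n}{n(n-1)}=0\quad(i\ne j),\qquad\E(X_{ki}X_{k'j})=\frac{\E(M_kM_{k'})}{n^2}=0\quad(k\ne k').
\]
Two uncorrelated signs are independent, so these $ln$ predictors are pairwise independent. For a symmetric sign $X$ we have $\phi(X,E)=|\E(X\ind_E)|$. Therefore $\phi(X_{ki},E_y)=\frac{\sqrt{n-1}}n|H_k(y)|$, and
\[
\sum_{k,i}\zeta^1(X_{ki},Y)^2=9\,\frac{n-1}n\sum_k\Big(\int_0^1|H_k(y)|\,dy\Big)^2>9\,\frac{n-1}n\Big(\frac{\pi^2}{64}-\varepsilon\Big).
\]
Letting $n\to\infty$ and then $\varepsilon\to0$ completes the proof.
\end{proof}

\section{Pairwise versus joint dependence}

We return to linkages and turn to (Q3). Proposition \ref{prop:profile} rules out a dimension-free bound of the sum of squares by a multiple of $\zeta^1(\bX,Y)^2$. The next theorem shows that exactly one logarithm is missing. Its proof adapts the exponential moment argument behind the level-1 inequality \cite{chang,talagrand}.

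\begin{thm}\label{thm:log}
If $(\bX,Y)\sim C\in\mathcal C^\rho_{\Pi_d}$ and $z=\zeta^1(\bX,Y)>0$, then
\[
\sum_{i=1}^d\zeta^1(X_i,Y)^2\le2z^2\log\frac{3\pi}{4z}.
\]
There is a sequence of linkages of growing dimension along which $z\to0$ and the ratio of the two sides tends to $1$.
\end{thm}
\begin{proof}
Denote the left-hand side by $r^2$, where we may assume $r>0$. Set
\begin{gather*}
\Delta_y=\Pb(E_y\mid\bX)-y\in[-y,1-y],\qquad s_{i,y}=\sgn(\Pb(E_y\mid X_i)-y),\\
W_y=\frac1r\sum_i\zeta^1(X_i,Y)\,(s_{i,y}-\E s_{i,y}),\qquad\beta=\frac rz,\qquad t_y=\frac1{2\beta}\log\frac{1-y}y .
\end{gather*}
By Hoeffding's lemma \cite{hoeffding}, $\E e^{t(s-\E s)}\le e^{t^2/2}$ whenever $|s|\le1$. Independence therefore gives $\E e^{\pm\beta W_y}\le e^{\beta^2/2}$. Lemma \ref{lem:basic}(1) and $\E\Delta_y=0$ show that $r=3\int_0^1\E\big(\Delta_y(W_y-t_y)\big)\,dy$. Since $3|\Delta_y|/z$ is a probability density with respect to $d\Pb\,dy$, Jensen's inequality yields
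\begin{align*}
e^{\beta^2}&\le\frac3z\int_0^1\E\Big(|\Delta_y|\,e^{\beta\sgn(\Delta_y)(W_y-t_y)}\Big)\,dy\\
&\le\frac3z\,e^{\beta^2/2}\int_0^1\big((1-y)e^{-\beta t_y}+ye^{\beta t_y}\big)\,dy
=\frac6z\,e^{\beta^2/2}\int_0^1\sqrt{y(1-y)}\,dy=\frac{3\pi}{4z}\,e^{\beta^2/2}.
\end{align*}
Taking logarithms proves the inequality.

Now let the $X_i$ be independent symmetric signs, put $S_d=d^{-1/2}\sum_iX_i$, fix $t>0$, and use \eqref{eq:pert} with $h(\bX)=\sgn(S_d)\ind_{\{|S_d|>t\}}$. Then $z=\frac34\Pb(|S_d|>t)$, and by symmetry $r=\frac34\E(h(\bX)S_d)\ge tz$. As $d\to\infty$ we have $z\to\frac32(1-\Phi(t))$. Since $-2\log(1-\Phi(t))\sim t^2$ as $t\to\infty$, a diagonal sequence has the required property.
\end{proof}

According to \cite[Example 5.10]{gjt}, adding a predictor may leave $\zeta^1$ unchanged even without conditional independence. In the most extreme form of this phenomenon, each of $d$ independent predictors attains the joint value on its own. For $T$ and $d\ge2$ this forces the value $0$. For $\zeta^1$ the possible values can be determined exactly.

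\begin{thm}\label{thm:redundant}
There is a linkage with $\zeta^1(X_1,Y)=\cdots=\zeta^1(X_d,Y)=\zeta^1(\bX,Y)=z$ if and only if
\[
0\le z\le r_d:=6\int_0^1b_d(y)\,dy,\qquad\text{where}\quad b_d(y):=\frac{y(1-y)}{\big(y^{1/d}+(1-y)^{1/d}\big)^d}.
\]
We have $r_2=\frac{9\pi}8-3\approx0.534$ and $\lim_{d\to\infty}2^dr_d=\frac{3\pi}4$.
\end{thm}
\begin{proof}
Suppose that all $d+1$ values equal $z$. Since $\phi(X_i,E_y)\le\phi(\bX,E_y)$, equality holds for all $i$ and almost every $y\in(0,1)$. Fix such a $y$ and set
\[
\Delta=\Pb(E_y\mid\bX)-y,\qquad b=\E\Delta_+=\E\Delta_-,\qquad B_i=\{\Pb(E_y\mid X_i)>y\},\qquad p_i=\Pb(B_i).
\]
Then $2\E(\Delta\ind_{B_i})=\phi(X_i,E_y)=\phi(\bX,E_y)=2\E\Delta_+$. Up to null sets this forces $\{\Delta>0\}\subseteq\bigcap_iB_i$ and $\{\Delta<0\}\subseteq\bigcap_iB_i^c$. By independence, $b\le(1-y)\prod_ip_i$ and $b\le y\prod_i(1-p_i)$. The inequality of arithmetic and geometric means gives
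\[
\Big(\frac b{1-y}\Big)^{1/d}+\Big(\frac by\Big)^{1/d}\le1,
\]
i.e., $b\le b_d(y)$. Integrating yields $z\le r_d$.

Conversely, let $\bX\sim\Pi_d$. The function $p(y)=y^{1/d}/(y^{1/d}+(1-y)^{1/d})$ is an increasing bijection of $\I$, so
\[
K(\bx,[0,y]):=\begin{cases}0&\text{if }p(y)<\min_ix_i,\\ y&\text{if }\min_ix_i\le p(y)<\max_ix_i,\\ 1&\text{if }\max_ix_i\le p(y)\end{cases}
\]
defines a Markov kernel. Because $(1-y)p(y)^d=y(1-p(y))^d=b_d(y)$, the variable $\Delta=K(\bX,[0,y])-y$ fulfills $\E\Delta_+=\E\Delta_-=b_d(y)$. Hence $K$ is the kernel of a linkage $C$ with $\zeta^1(\bX,Y)=r_d$. Furthermore $\phi(X_i,E_y)\ge2\E(\Delta\ind_{\{X_i\le p(y)\}})=2b_d(y)$, so all pairwise values equal $r_d$ as well. The linkages $\alpha C+(1-\alpha)\Pi_\rho$ with $\alpha\in\I$ realize the values $\alpha r_d$.

Finally, substituting $y=\sin^2(\theta/2)$ gives
\[
r_2=\frac34\int_0^\pi\frac{\sin^3\theta}{1+\sin\theta}\,d\theta=\frac34\Big(\frac{3\pi}2-4\Big).
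\]
The limit follows by monotone convergence, since $2^db_d(y)$ increases to $\sqrt{y(1-y)}$ by the monotonicity of power means.
\end{proof}

Notice that $2r_2^2>r_2$. The right-hand side of \eqref{eq:bessel} can therefore not be replaced by $\zeta^1(\bX,Y)$, not even for $d=2$.

\section{Concluding remarks}

For general copulas the pairwise values $\zeta^1(X_i,Y)$ can form any point of $\I^d$. Pairwise independence of the predictors confines this point to the Euclidean ball of radius $3\pi/8$, and mutual independence confines it to the unit ball. Neither radius can be reduced uniformly in $d$.

Two questions remain open. First, we do not know whether \eqref{eq:bessel} already holds for $k$-wise independent predictors with some fixed $k$. By Theorem \ref{thm:pairwise} one needs $k\ge3$. Second, for fixed $d$ we have not determined the exact set of vectors $(\zeta^1(X_i,Y))_{i\le d}$ attained by linkages. By Theorem \ref{thm:main} it meets the unit sphere precisely in the $d$ coordinate vectors.

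\appendix
\section{Additional proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:normal}]
Set $x=|\Phi^{-1}(y)|/\sqrt2$ and $q=e^{-x^2}\in(0,1]$. Then $2c=q$, $2m=0.65\,q$ and $2v=1-\erf(x)^2$, where $\erf(x)=\frac2{\sqrt\pi}\int_0^xe^{-s^2}ds$. We use the classical identity
\[
1-\erf(x)^2=V(q):=\frac4\pi\int_0^1\frac{q^{1+s^2}}{1+s^2}\,ds .
\]
It holds because both sides equal $1$ at $x=0$ and have derivative $-\frac4{\sqrt\pi}e^{-x^2}\erf(x)$ with respect to $x$. The representation shows that $V$ is convex and that $R(q):=V(q)/q$ is concave with $R\le1$. The bound $R\le1$ is the first assertion, which goes back to \cite{chu}.

For the second assertion we bound $R$ by its tangent at $q_0=1/e$. Using $V'(q)=R(q)+qR'(q)$, this reads
\[
R(q)\le2R(q_0)-V'(q_0)+e\,\big(V'(q_0)-R(q_0)\big)\,q .
\]
From $0.84270<\erf(1)<0.84271$ we obtain
\[
R(q_0)=e\,(1-\erf(1)^2)\in(0.7878,\,0.7880),\qquad V'(q_0)=\tfrac2{\sqrt\pi}\erf(1)\in(0.9508,\,0.9510).
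\]
Consequently $R(q)\le0.626+0.444\,q\le0.65+0.4225\,q$ on $(0,1]$. Multiplying by $q$ gives
\begin{equation}\label{eq:V}
2v=V(q)\le0.65\,q+(0.65\,q)^2=2m+4m^2 .
\end{equation}

The third assertion states that $V(q)\le1.3\,q-\frac14$ for $q\in[\frac{10}{13},1]$. By convexity it suffices to check the endpoints. For $q=\frac{10}{13}$ inequality \eqref{eq:V} gives $V(q)\le\frac34=1.3\,q-\frac14$, and for $q=1$ we have $V(1)=1<1.05$.
\end{proof}

\end{document}
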